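\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}
\tcbset{boxsep=0mm,boxrule=0pt,colframe=white,arc=0mm,left=1mm,right=1mm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Lloo}{L_{\mathrm{LOO}}}
\newcommand{\Aloo}{A_{\mathrm{LOO}}}
\newcommand{\Lte}{L_{\mathrm{test}}}
\newcommand{\Ate}{A_{\mathrm{test}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{A Spike at Infinite Width: Ridgeless ReLU Tangent Kernels\\ Can Diverge on Clean, Separable Labels}
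\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large errors of interpolating models are usually traced to label noise or to a width close to the sample size $n$. For the second cause, \citet{bachmann} showed under a Haar assumption on the eigenvectors that the leave-one-out (LOO) loss is at least of order $n$. We show that a spike of order $n$ can occur when both causes are absent. Our model is ridgeless regression with the infinite-width ReLU neural tangent kernel of depth at least three on the unit sphere, and our labels are deterministic and linearly separable. For every $d\geq5$ and $0<\gamma<1-1/(d-3)$, we construct a single singular distribution on the sphere in $\R^d$ with the following property. For all large $n$, the LOO loss and the test loss exceed $n^\gamma$ with probability close to one, and the expected accuracy is close to chance. When the distribution and the dimension may depend on $n$, both losses can be of order $n$. This order is optimal, since the LOO loss is $O(n)$ for every dataset with bounded labels. The same results hold for the Laplace kernel on the sphere.
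\end{abstract}

\section{Introduction}

Wide neural networks trained with the square loss behave like kernel regression with the neural tangent kernel (NTK) \citep{jacot}. They fit their training data exactly and often still predict well. \citet{bachmann} proposed to study this regime through the leave-one-out (LOO) error, which has a closed form for kernels. Their theorem on double descent concerns the interpolation threshold, where the kernel matrix has rank $n-1$. If its eigenvectors are Haar distributed, the LOO loss there is at least of order $n$, whatever the binary labels. At infinite width, their experiments show a moderate loss that grows as labels are randomized.

One may therefore hope to complete their result by a guarantee that the spike disappears at infinite width, at least for clean labels. Without noise there seems to be nothing to overfit. The nearest neighbour rule also interpolates, and it is consistent on every noise-free classification problem in $\R^d$ \citep{dgl}.

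In this work we show that no such guarantee holds for all input distributions, even if the classes are separated by a hyperplane. We consider ridgeless regression on the unit sphere with the ReLU NTK of depth $L\geq3$ or with the Laplace kernel. Our contributions are the following.
\begin{itemize}
\item For each $d\geq5$ and $0<\gamma<1-1/(d-3)$, we construct one distribution with noise-free, linearly separable labels on which the LOO and test losses grow at least like $n^\gamma$.
\item On this distribution the expected LOO and test accuracies stay within a prescribed $\delta>0$ of $1/2$ for all large $n$. This happens although all but a fraction $\delta$ of the inputs lie at a constant distance from the separating hyperplane.
\item We show that the worst-case height of the spike is of order $n$. It is attained with high probability by clean, separable data in dimension $2n+1$, and no dataset with bounded labels exceeds it.
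\end{itemize}
The distributions are singular and built for this purpose. They limit what can be proved without assumptions on the inputs, and we do not claim that they resemble image data.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:results} explains the mechanism and states the results, which Section~\ref{sec:conclusion} discusses. All proofs are in the appendices.

\section{Related Work}\label{sec:related}

Known lower bounds for interpolation with the NTK and the Laplace kernel rest on label noise. \citet{rakhlin} proved that Laplace interpolation of noisy labels is inconsistent in fixed dimension. This was extended to other kernels and function spaces by \citet{buchholz}, \citet{beaglehole}, \citet{haas} and \citet{karhadkar}. These results bound the excess risk from below by a constant. \citet{mallinar} call a method \emph{tempered} if its excess risk tends to a positive constant and \emph{catastrophic} if it diverges. Using a spectral approximation of the risk, they list both kernels as tempered, and \citet{barzilai} prove upper bounds in this direction. With noisy labels, divergence has been observed numerically for a two-layer NTK on a disc \citep{cheng} and proved for the adversarial risk \citep{hou}. The distribution-free bound of \citet{holzmuller} on the double descent peak is proportional to the noise variance and vanishes as the width grows. To our knowledge, no earlier result shows that the ordinary risk of these two kernels can diverge on a fixed distribution with bounded noise-free labels, or that their classification error can fail to vanish there.

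Positive results for clean labels restrict either the target or the design. \citet{liang} bound the classification error through the norm of the interpolant, and \citet{hangelbroek} bound the Lebesgue constants of Sobolev kernels on quasi-uniform point sets. The closest negative result we know is due to \citet{vazquez}. They show that kriging with very smooth kernels need not converge pointwise for every continuous target. Our kernels are rough, our inputs are i.i.d., and the failure affects almost all test points.

Our proofs borrow several ideas. Singularity analysis of the NTK is due to \citet{chen}. Hiding independent random variables in unsampled cells is a standard device for lower bounds on a fixed distribution \citep{antos}. The weighted identity in our upper bound is inspired by the weighted positivity method for polyharmonic equations \citep{mayboroda}, and Lemma~\ref{lem:hadamard} is proved in the manner of an inequality of \citet{fiedler}.

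\section{Setting and Background}\label{sec:setting}

The training set consists of $n$ independent pairs $(x_i,y_i)$ from a distribution $\mathcal D$ on $\Sph^{d-1}\times[-1,1]$. In our constructions the labels are $\pm1$. For a predictor $\hat f$ we write
\[
\Lte=\E_{(x,y)\sim\mathcal D}\big(\hat f(x)-y\big)^2,\qquad \Ate=\Prob_{(x,y)\sim\mathcal D}\big(y\hat f(x)>0\big).
\]
Both quantities are functions of the training set.

\subsection{Kernel Interpolation}

Let $K(x,z)=\kappa(\ip xz)$ be a kernel on $\Sph^{d-1}$ with reproducing kernel Hilbert space $\cH$ and norm $\|\cdot\|$. We study the ridgeless predictor $\hat f(x)=\mathbf K_x^T\mathbf K^\dagger y$, where $\mathbf K_{ij}=K(x_i,x_j)$ and $(\mathbf K_x)_i=K(x,x_i)$. We use only the following property of the kernel.

\begin{assumption}\label{ass}
We have $\kappa(u)=\sum_{k\geq0}\kappa_ku^k$ with all $\kappa_k>0$, and
\[
\kappa_k=\big(a_++(-1)^ka_-\big)k^{-3/2}+O(k^{-2})\qquad\text{for some }a_+>|a_-|.
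\]
\end{assumption}

Since all coefficients are positive, $\mathbf K$ is invertible for distinct inputs. In general, $\hat f$ is the minimum-norm interpolant after the labels of repeated inputs have been averaged. It is the orthogonal projection of any interpolant in $\cH$ onto the span of the functions $K(\cdot,x_i)$.

\subsection{The Neural Tangent Kernel}

Let $\phi_0(u)=1-\frac1\pi\arccos u$ and $\phi_1(u)=u\phi_0(u)+\frac1\pi\sqrt{1-u^2}$ be the arc-cosine functions of \citet{cho}. Set $\Sigma_1(u)=\Theta_1(u)=u$ and
\[
\Sigma_{l+1}=\phi_1\circ\Sigma_l,\qquad \Theta_{l+1}=\Theta_l\cdot(\phi_0\circ\Sigma_l)+\Sigma_{l+1}.
\]
On the unit sphere, the NTK of a fully-connected ReLU network of depth $L$ without biases, as used by \citet{bachmann}, is a positive multiple of $\Theta_L(\ip xz)$. The multiple does not affect $\hat f$.

\begin{lemma}\label{lem:ntk}
Assumption~\ref{ass} holds for $\kappa=\Theta_L$ with $L\geq3$. It also holds for the Laplace kernel $\kappa(u)=e^{-a\sqrt{1-u}}$ with $a>0$.
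\end{lemma}

\subsection{Leave-one-out Error}

Let $\hat f^{-i}$ be the predictor trained without the $i$-th pair. The LOO loss and accuracy are
\[
\Lloo=\frac1n\sum_{i=1}^n\big(y_i-\hat f^{-i}(x_i)\big)^2,\qquad \Aloo=\frac1n\#\{i:y_i\hat f^{-i}(x_i)>0\}.
\]
Their expectations equal those of $\Lte$ and $\Ate$ at sample size $n-1$. For distinct inputs, the closed form in \citet[Corollary 3.3]{bachmann} reads
\begin{equation}\label{eq:loo}
y_i-\hat f^{-i}(x_i)=\frac{(\mathbf K^{-1}y)_i}{(\mathbf K^{-1})_{ii}}.
\end{equation}

\section{Leave-One-Out Error at Infinite Width}\label{sec:results}

\paragraph{Intuition.} Take unit vectors $z^+$ and $z^-$ that differ only in their first coordinate, which is $\pm\epsilon$, and give them the labels $\pm1$. The interpolant of this pair is the \emph{dipole}
\begin{equation}\label{eq:dipole}
D=\frac{K(\cdot,z^+)-K(\cdot,z^-)}{\kappa(1)-\kappa(1-2\epsilon^2)}.
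\end{equation}
The kernel has a cusp on the diagonal, so the denominator is of order $\epsilon$. Far from the pair, the numerator is of order $\epsilon\ip{e_1}{x}$. A pair therefore creates a slope of constant size far away, however close its two points are.

Other pairs at the hyperplane $e_1^\perp$ hardly notice this, since $D$ vanishes there. Hence $M$ pairs with the same orientation create a slope of order $M$, and separable labels give all pairs the same orientation. We place the remaining inputs on a set that is almost flat in the direction $e_1$. It is flat enough that the interpolant keeps the slope, and uneven enough that the slope causes large errors at new points.

\subsection{Divergence on a Fixed Distribution}

Our main result carries this out at all large sample sizes simultaneously.

\begin{tcolorbox}
\begin{theorem}\label{thm:fixed}
Let Assumption~\ref{ass} hold, and let $d\geq5$, $0<\gamma<1-\frac1{d-3}$ and $\delta>0$. There is a distribution with inputs on $\Sph^{d-1}$ and labels $y=\sign\ip{e_1+e_2}{x}$ such that, for all sufficiently large $n$,
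\[
\Prob\big(\Lloo\geq n^\gamma\text{ and }\Lte\geq n^\gamma\big)\geq1-\delta,
\qquad
\big|\E\Aloo-\tfrac12\big|\leq\delta,\qquad\big|\E\Ate-\tfrac12\big|\leq\delta .
\]
Under this distribution, $\ip{e_1+e_2}{x}\geq1/5$ with probability at least $1-\delta$.
\end{theorem}
\end{tcolorbox}

The proof is in Appendix~\ref{app:fixed}. In the terminology of \citet{mallinar}, the deep ReLU NTK is catastrophic on a problem with zero Bayes risk. Even the constant predictor $+1$ has accuracy at least $1-\delta$ on this problem.

\paragraph{Remark.} Some mass has to approach the decision boundary. If the two classes are at a positive distance, the labels agree with a smooth function, which lies in $\cH$ (see the proof of Lemma~\ref{lem:bump}). All interpolants are then uniformly bounded.

\subsection{Height of the Spike}

The exponent in Theorem~\ref{thm:fixed} approaches one as $d$ grows. The next result shows that one is the exact worst-case exponent.

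\begin{tcolorbox}
\begin{theorem}\label{thm:height}
Let Assumption~\ref{ass} hold. There are $c,C,n_0>0$, depending only on $\kappa$, with the following properties.
\begin{enumerate}
\item[(a)] For every $n\geq n_0$ there is a distribution with inputs on $\Sph^{2n}$ and labels $y=\sign\ip{e_1}{x}$ such that $\Lloo\geq cn$ and $\Lte\geq cn$ with probability at least $1-e^{-cn}$.
\item[(b)] For all $d$, all $n\geq2$ and every training set in $\Sph^{d-1}\times[-1,1]$, we have $\Lloo\leq Cn$. Consequently $\E\Lte\leq C(n+1)$ for every distribution.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}. Thus the order $n$, which \citet{bachmann} obtain as a lower bound at the interpolation threshold, is also the worst case at infinite width.

\paragraph{Remark.} The two spikes depend on the labels in different ways. The spike at the threshold survives label randomization \citep{bachmann}. In our examples, replacing the labels by independent uniform signs removes it. Indeed, the proof of (b) bounds the effect of each label separately, and for random signs these effects add in squares.

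\section{Conclusion}\label{sec:conclusion}

Infinite width and clean, linearly separable labels do not by themselves keep the error of the ridgeless ReLU NTK bounded. A small amount of mass near the decision boundary can reduce the expected accuracy to chance far from it, and the LOO loss can reach order $n$. Any guarantee for this model must therefore restrict the inputs or the regularity of the target. We leave open whether Theorem~\ref{thm:fixed} has an analogue for $d\in\{3,4\}$ or for inputs with a bounded density, and what the best exponent is in a fixed dimension.

\appendix

\section{Omitted Proofs}

The positive constants $c,C$ may change from line to line. They depend only on $\kappa$, except in Appendix~\ref{app:fixed} and Lemmas~\ref{lem:bump} and~\ref{lem:trace}, where they may also depend on $d$ and $\gamma$. They never depend on $n$ or on the parameter $\theta$ introduced below.

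By Assumption~\ref{ass}, $\kappa_k\asymp(k+1)^{-3/2}$. Comparing with the coefficients of $2-\sqrt{1-u}$ gives, for $0\leq u<1$,
\begin{equation}\label{eq:kappa}
\kappa(1)-\kappa(u)\asymp(1-u)^{1/2},\qquad \kappa'(u)\asymp(1-u)^{-1/2},\qquad\kappa''(u)\asymp(1-u)^{-3/2}.
\end{equation}
For $\epsilon\leq1/2$, the dipole \eqref{eq:dipole} therefore satisfies $D(z^\pm)=\pm1$ and $\|D\|^2=2/(\kappa(1)-\kappa(1-2\epsilon^2))\leq C/\epsilon$.

\subsection{Proof of Lemma~\ref{lem:ntk}}

We use the following case of singularity analysis \citep[Chapter VI]{flajolet}. Let $f$ be analytic at every point of the closed unit disc except possibly $\pm1$. Suppose that near $\pm1$ it is given by a convergent series $\sum_{j\geq0}f_j^\pm(1\mp u)^{j/2}$. Then its $k$-th Taylor coefficient is
\begin{equation}\label{eq:darboux}
-\frac{f_1^++(-1)^kf_1^-}{2\sqrt\pi}\,k^{-3/2}+O(k^{-5/2}).
\end{equation}
If $f_1^+=f_1^-=0$, the coefficient is $\frac{3}{4\sqrt\pi}\big(f_3^++(-1)^kf_3^-\big)k^{-5/2}+O(k^{-7/2})$.

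\begin{proof}
For the Laplace kernel, $f_1^+=-a$ and $f_1^-=0$. Its coefficients are positive because it equals $e^{-a}\exp(a(1-\sqrt{1-u}))$.

For the NTK, note that $\phi_0=\frac12+\frac1\pi\arcsin$ and $\phi_1'=\phi_0$. Both functions have nonnegative coefficients. The series of $\phi_1$ starts with $\frac1\pi+\frac u2$ and has infinitely many nonzero terms. Hence all coefficients of $\Sigma_3=\phi_1\circ\phi_1$ are positive. Coefficientwise, $\Sigma_{l+1}\geq\Sigma_l/2$ and $\Theta_L\geq\Sigma_L$, so the same holds for $\Theta_L$.

Since $\phi_1(1)=1$ and its first two coefficients are positive, $\phi_1$ maps the closed disc without the point $1$ into the open disc. So does every $\Sigma_l$ with $l\geq2$. Thus $\Theta_L$ is analytic on the closed disc away from $\pm1$.

Near $1$, put $r=\sqrt{1-u}$. Then $\phi_0=1-\frac{\sqrt2}\pi r+O(r^3)$ and $\phi_1=1-r^2+O(r^3)$ are convergent series in $r$. By induction, so are $\Sigma_l=1-r^2+O(r^3)$, $\sqrt{1-\Sigma_l}=r+O(r^2)$ and $\Theta_l$. As $\Theta_l(1)=l$, the recursion gives $f_1^+=-\frac{\sqrt2}\pi\binom L2$.

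Near $-1$, put $r=\sqrt{1+u}$. Then $\Theta_2=-\frac{\sqrt2}\pi r+O(r^3)$ and, for $l\geq2$, $\Sigma_l=\Sigma_l(-1)+O(r^3)$, again as convergent series. Each further layer multiplies the coefficient of $r$ by $\phi_0(\Sigma_l(-1))\in[0,1]$. Hence $|f_1^-|\leq\frac{\sqrt2}\pi<-f_1^+$ for $L\geq3$, and \eqref{eq:darboux} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\paragraph{Step 1: a Cantor set.} Let $q=d-3\geq2$ and choose $s\in(1,q)$ with $\gamma<1-1/s$. Put $\varrho=2^{-q/s}<1/2$ and $b=1/(10\sqrt q)$. Start from the cube $[-b/2,b/2]^q$ and repeatedly replace each cube by its $2^q$ corner subcubes of relative side $\varrho$. At level $k$ there are $N_k=2^{qk}$ cubes of side $h_k=b\varrho^k=bN_k^{-1/s}$.

Let $\cC$ be the limit set, and let $\nu$ be the probability measure on $\cC$ that gives mass $1/N_k$ to every level-$k$ cube. For $k\geq1$, let $Z_k$ be the set of centres of these cubes, and let $Q_k(v)$ be the one containing $v\in\cC$. We use three facts.
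\begin{enumerate}
\item[(F1)] Distinct level-$k$ cubes are at sup-distance at least $(1-2\varrho)h_k$. A centre in $Z_k$ is at sup-distance at least $(\frac12-\varrho)h_k$ from every other centre of any level.
\item[(F2)] Every ball of radius $r$ has $\nu$-mass at most $Cr^s$. Since $s>1$, it follows that $\sup_v\int|v-v'|^{-1}d\nu(v')\leq C$.
\item[(F3)] For every centre $z$ and level $l$, the fraction of $z'\in Z_l$ with $0<|z-z'|\leq r$ is at most $Cr^s$.
\end{enumerate}
Fact (F1) holds because a centre lies in the gap between the children of its cube. For (F2), a ball with $h_{k+1}<r\leq h_k$ meets at most $C$ cubes of level $k$. In (F3) there is no such $z'$ unless $r\geq ch_l$. In that case the cubes of all such $z'$ lie in a ball of radius $Cr$, and (F2) applies.

\paragraph{Step 2: the distribution.} Let $B$ be the closed ball of radius $1/2$ around $0$ in $\R\times\R\times\R^q=\R^{d-1}$. For $p=(t,w,v)\in B$ define $\Pi(p)=(p,\sqrt{1-|p|^2})\in\Sph^{d-1}$. Points of $\Pi(B)$ have inner products at least $1/2$, and $|\Pi(p)-\Pi(p')|\geq|p-p'|$. Let $\theta>0$ be sufficiently small in terms of $\kappa,d,\gamma,\delta$, and set
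\[
\eta_k=\frac{\theta}{k^2}\sqrt{\frac{h_k}{N_k}},\qquad \epsilon_k=\Big(\frac{\theta h_k}{k^2N_k}\Big)^2 .
\]
To every cube $Q$ of level at least one, attach a variable $U_Q$ that is uniform on $[-1,1]$. We impose $U_{-Q}=-U_Q$ and take the variables of different pairs $\{Q,-Q\}$ to be independent. Define
\[
\varphi(v)=\sum_{k\geq1}\eta_kU_{Q_k(v)},\qquad v\in\cC .
\]
Since $N_kh_k\geq b$, we have $\eta_k\leq C\theta h_k$. Thus $\varphi$ is continuous and odd, and $|\varphi|\leq C\theta\leq b/2$. It varies by at most $C\theta h_k\leq h_k/2$ on a level-$k$ cube.

Given $U=(U_Q)$, an input is drawn as follows.
\begin{itemize}
\item With probability $1-\theta$, draw $v\sim\nu$ and output the \emph{bulk point} $x(v)=\Pi(\varphi(v),\frac14,v)$.
\item With probability $\theta$, draw a level $k\geq1$ with probability $6/(\pi k)^2$, a uniform $z\in Z_k$ and a uniform sign. Output the \emph{atom} $z^\pm=\Pi(\pm\epsilon_k,0,z)$.
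\end{itemize}
The atom $z^\pm$ has label $\pm1$. Bulk points have label $+1$ and satisfy $\ip{e_1+e_2}x\geq1/5$. We call the random choices in this list the \emph{seeds}. They are independent of $U$, which we fix only in Step 6.

\paragraph{Step 3: a likely event.} Call a centre $z$ \emph{complete} if both $z^+$ and $z^-$ are in the training set, and \emph{single} if exactly one is. Let $M$ be the number of complete centres. For a single centre $z$, let $r_z$ be the minimum of $b$ and the distance to the nearest other sampled centre. Let $S_j$ count the single centres with $2^{-j-1}<r_z\leq2^{-j}$, and put $\Xi=\sum_{j\geq0}\sqrt{2^jS_j}$. The event
\[
E_n=\{M\geq n/\log^5n\ \text{ and }\ \Xi\leq\theta M\}
\]
depends only on the seeds. We claim that $\Prob(E_n)\to1$.

Take the largest $k$ with $N_k\leq n/\log^4n$. Each atom of this level has mass at least $c\theta(\log n)^2/n$. By a union bound, all of them are sampled with probability tending to one, and then $M\geq2^{-q}n/\log^4n$. Next, (F3) and a union bound give $\E S_j\leq Cn\min(1,n2^{-js})$. We apply Jensen's inequality and split the sum at $2^j=n^{1/s}$, which gives
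\[
\E\,\Xi\leq C\sum_j\sqrt{n2^j\min(1,n2^{-js})}\leq Cn^{(1+1/s)/2}.
\]
The exponent is below one, so Markov's inequality proves the claim.

\paragraph{Step 4: the interpolant is close to a sum of dipoles.} Let $D_z$ be the dipole of the pair $z^\pm$, where $z\in Z_k$. For $x\in\Pi(B)\setminus\{z^+,z^-\}$ with first coordinate $t$, we have $D_z(x)=t\,\Gamma_z(x)$, where
\[
\Gamma_z(x)=\frac{2\epsilon_k}{\kappa(1)-\kappa(1-2\epsilon_k^2)}\int_0^1\kappa'\big(\ip{x}{\omega z^++(1-\omega)z^-}\big)\,d\omega .
\]
By \eqref{eq:kappa}, the prefactor lies between two positive constants, and
\begin{equation}\label{eq:gamma}
c\leq\Gamma_z(x)\leq C/\min_\pm|x-z^\pm| .
\end{equation}
On $\Omega=B\cap\{w\geq1/8\}$ the argument of $\kappa'$ lies in $[1/2,1-1/128]$. The derivatives of $\Gamma_z\circ\Pi$ up to order $d+1$ are therefore bounded on $\Omega$, uniformly in $z$.

Let $G=\sum D_z$ and $\Gamma=\sum\Gamma_z$, with sums over the complete centres. For small $\theta$ we obtain a constant $c_0>0$ such that
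\begin{equation}\label{eq:slope}
\partial_t(G\circ\Pi)=\Gamma\circ\Pi+t\,\partial_t(\Gamma\circ\Pi)\geq c_0M\qquad\text{on }\Omega\cap\Big\{|t|\leq\sum_k\eta_k\Big\}.
\end{equation}
We claim that for large $n$, on $E_n$ and for every value of $U$,
\begin{equation}\label{eq:rho}
\|\hat f-G\|\leq C\theta M .
\end{equation}
The function $G$ lies in the span of the $K(\cdot,x_i)$. Hence $\hat f-G$ is the minimum-norm interpolant of the values $y_i-G(x_i)$, and it suffices to exhibit one interpolant of norm at most $C\theta M$.

Fix a smooth $\chi:\R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1+\varrho,1-\varrho)$. The \emph{bump at $p$ of scale $r$} is the function $p'\mapsto\prod_j\chi((p'_j-p_j)/r)$. All bumps below are supported in $B$, and those in (i) and (ii) are supported in $\Omega$. Lemma~\ref{lem:bump} turns each of the following into an element of $\cH$.
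\begin{enumerate}
\item[(i)] The bump at $(0,\frac14,0)$ of scale $b$ equals one on the bulk and zero on the atoms. It gives $g_1$ with $\|g_1\|\leq C$.

\item[(ii)] For a level-$k$ cube $Q$ with centre $z$, let $t_Q$ be any value of $\varphi$ on $Q\cap\cC$. Let $\chi_Q$ be the bump at $(t_Q,\frac14,z)$ of scale $h_k$. It equals one at the bulk points over $Q$, and by (F1) the bumps of one level do not overlap. The function $\eta_k(\Gamma\circ\Pi)\sum_QU_Q\chi_Q$ gives an element of norm at most $C\eta_kM\sqrt{N_k/h_k}=C\theta M/k^2$. Let $g_2$ be the sum of these elements over $k$. Then $\|g_2\|\leq C\theta M$. Moreover, $g_2=\varphi\Gamma=G$ on the bulk and $g_2=0$ on the atoms.

\item[(iii)] For $z\in Z_k$, let $G_z$ be the sum of $D_{z'}$ over the complete centres $z'\neq z$. By \eqref{eq:gamma} and (F1), $|G_z(z^\pm)|\leq CM\epsilon_k/h_k$. The bump at $(\pm\epsilon_k,0,z)$ of scale $\epsilon_k$ vanishes at all other atoms and on the bulk. Multiply it by $G_z(z^\pm)$ and sum over the distinct sampled atoms. This gives $g_3$ with
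\[
\|g_3\|\leq CM\sum_kN_k\sqrt{\epsilon_k}/h_k\leq C\theta M .
\]

\item[(iv)] For each single centre counted by $S_j$, take the bump of scale $2^{-j}/(4\sqrt q)$ at its sampled atom, multiplied by the label. These bumps do not overlap, and each vanishes at all other distinct training inputs. Summing first for fixed $j$ and then over $j$ gives $g_4$ with $\|g_4\|\leq C\,\Xi$.
\end{enumerate}
The value of $y-G$ is $1-G$ at a bulk point, $-G_z$ at the atoms of a complete centre $z$, and $y-G_z$ at the sampled atom of a single centre $z$. So $g_1-g_2-g_3+g_4$ interpolates these values, which proves \eqref{eq:rho}.

\paragraph{Step 5: most predictions are large.} Put $T_n=3n^{\gamma/2}$ and $m_n=\nu\{v:|\hat f(x(v))|\leq T_n\}$. We show that there is a constant $C_1$ such that, for large $n$,
\begin{equation}\label{eq:small}
\Prob\big(E_n\cap\{m_n>C_1\theta\}\big)\leq e^{-\theta^2n}.
\end{equation}
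Here the probability is over both $U$ and the seeds.

Let $k$ be the smallest level with $N_k\geq n\log n$. On $E_n$ we have $M\eta_k\geq n^{(1-1/s)/2-o(1)}$, so $T_n/(M\eta_k)\to0$ uniformly on $E_n$. Call a level-$k$ cube $Q$ \emph{fresh} if neither $Q$ nor $-Q$ contains the seed of a bulk training point. The other level-$k$ cubes have total $\nu$-mass at most $2/\log n$.

Condition on seeds for which $E_n$ holds, and on all $U_Q$ except those of the fresh level-$k$ cubes. This determines the training set, and hence $\hat f$ and $G$. It also determines $\varphi_0(v)=\sum_{l\neq k}\eta_lU_{Q_l(v)}$. The variables of the fresh pairs $\{Q,-Q\}$ remain independent and uniform. For $\omega\in[-1,1]$ let
\[
x(v,\omega)=\Pi\big(\varphi_0(v)+\eta_k\omega,\tfrac14,v\big),
\]
and let $\pi(v)$ be the probability that $|\hat f(x(v,\omega))|\leq T_n$ for uniform $\omega$.

Then $\int\pi^2d\nu$ is the probability that this inequality holds for both $\omega$ and $\omega'$, where $v\sim\nu$ and the uniform variables $\omega,\omega'$ are independent. Suppose that it does, and that $|\omega-\omega'|>4T_n/(c_0M\eta_k)$. Consider difference quotients in $t$ between $x(v,\omega)$ and $x(v,\omega')$. That of $\hat f$ is at most $c_0M/2$, while that of $G$ is at least $c_0M$ by \eqref{eq:slope}. So the quotient of $\hat f-G$ has absolute value at least $c_0M/2$.

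For fixed $\omega\neq\omega'$, Lemma~\ref{lem:trace}, the bound \eqref{eq:rho} and Chebyshev's inequality show that this happens on a set of $\nu$-mass at most $C\theta^2$. Hence, for large $n$,
\[
\Big(\int\pi\,d\nu\Big)^2\leq\int\pi^2d\nu\leq\frac{4T_n}{c_0M\eta_k}+C\theta^2\leq C\theta^2 .
\]
The contribution of the fresh cubes to $m_n$ therefore has conditional mean at most $C\theta$. It is a sum of at most $N_k/2$ independent terms in $[0,2/N_k]$. By Hoeffding's inequality, it exceeds its mean by $\theta$ with probability at most $e^{-\theta^2N_k}$. This proves \eqref{eq:small}.

\paragraph{Step 6: the losses.} The bounds \eqref{eq:small} are summable in $n$. By Fubini's theorem, $\Prob(E_n\cap\{m_n>C_1\theta\}\mid U)\to0$ for almost every $U$. Fix one such $U$. This fixes the distribution, and we still have $\Prob(E_n)\to1$.

Let $x$ be a test point. If $\theta$ is small enough, then for all large $n$,
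\begin{equation}\label{eq:large}
\Prob\big(x\text{ is a bulk point and }|\hat f(x)|>T_n\big)\geq1-(C_1+2)\theta\geq1-\delta/4 .
\end{equation}
By Markov's inequality, with probability at least $1-\delta/2$ we have $|\hat f|>T_n$ on at least half of the test mass. Now apply \eqref{eq:large} with $n-1$ training points. In the same way, with probability at least $1-\delta/2$ we have $|\hat f^{-i}(x_i)|>T_{n-1}$ for at least half of the indices $i$. On both events, $\Lte$ and $\Lloo$ are at least $\frac12(T_{n-1}-1)^2\geq n^\gamma$.

\paragraph{Step 7: the accuracies.} Write $\hat f=f_{\rm b}+f_{\rm a}$. Here $f_{\rm b}$ is the interpolant after the labels of the atoms are set to zero, and $f_{\rm a}$ is the interpolant after the bulk labels are set to zero. By (i) in Step 4, $|f_{\rm b}|\leq\sqrt{\kappa(1)}\,\|g_1\|\leq C_2$ everywhere, for a constant $C_2$.

Consider the orthogonal map that negates the coordinates $t$ and $v$. It sends $x(v)$ to $x(-v)$ and $z^\pm$ to $(-z)^\mp$, so it preserves the law of the inputs. It keeps the bulk labels and reverses the labels of the atoms. Applying it to all training inputs and to $x$ therefore changes the sign of $f_{\rm a}(x)$.

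It follows that both signs of $f_{\rm a}(x)$ are equally likely on the event that $x$ is a bulk point and $|f_{\rm a}(x)|>C_2$. On this event, $\hat f(x)$ has the sign of $f_{\rm a}(x)$. Once $T_n\geq2C_2$, the event has probability at least $1-\delta/4$ by \eqref{eq:large}. Thus $|\E\Ate-\frac12|\leq\delta$ for all large $n$. The same bound at sample size $n-1$ gives the claim for $\E\Aloo$. \qed

\subsection{Proof of Theorem~\ref{thm:height}(a)}\label{app:lower}

Let $e_1,u_1,\dots,u_n,u_1',\dots,u_n'$ be an orthonormal basis of $\R^{2n+1}$. Put $\epsilon=n^{-4}$ and $t=\Lambda/\sqrt n$, where the constant $\Lambda\geq1$ is chosen below and $n$ is large. For $m\leq n$ define
\[
z_m^\pm=\pm\epsilon e_1+\sqrt{1-\epsilon^2}\,u_m,\qquad w_m=te_1+\sqrt{1-t^2}\,u_m' .
\]
Each $z_m^\pm$ has mass $1/(4n)$ and each $w_m$ has mass $1/(2n)$.

Call $m$ complete or single as before, and let $M$ be the number of complete indices. Its mean is $((1-e^{-1/4})^2+o(1))n$. The numbers of points $w_m$ sampled exactly once and never have means $(\frac12e^{-1/2}+o(1))n$ and $(e^{-1/2}+o(1))n$. Changing one sample changes each count by at most two. By McDiarmid's inequality, the three counts are at least $n/25$, $n/4$ and $n/2$ with probability at least $1-e^{-cn}$.

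Leaving out a point $w_m$ does not change $M$. It therefore suffices to prove the following claim: if a training set has $M\geq n/25$ and does not contain $w=w_m$, then $\hat f(w)-1\geq c\sqrt n$.

\paragraph{The points $z_m^\pm$ alone.} Let $f_0$ be the interpolant of the sampled points $z_m^\pm$, and let $P$ be the projection onto the span of their kernel functions. Let $D_m$ be the dipole of $z_m^\pm$. For $0\leq u\leq1/2$ we have $2\kappa_1u\leq\kappa(u)-\kappa(-u)\leq Cu$. Together with \eqref{eq:kappa}, this gives $D_m(w)\geq ct$. It also gives $D_m(z_{m'}^\pm)=\pm\beta$ for $m'\neq m$, with a common value $0\leq\beta\leq C\epsilon$.

Set $G=(1-\beta)^{-1}\sum_{m\text{ complete}}D_m$. For single $m$, let $\sigma_m$ be the label of its sampled point. At all sampled $z_m^\pm$, the function $y-G$ agrees with
\[
g=\sum_{m\text{ single}}\frac{\sigma_m\ip{u_m}{\cdot}}{\sqrt{1-\epsilon^2}}-\frac{M\beta}{(1-\beta)(1+(n-1)\beta)}\sum_{m=1}^nD_m .
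\]
A linear function $\ip a\cdot$ has norm at most $|a|/\sqrt{\kappa_1}$. Hence $\|g\|\leq C\sqrt n+Cn^2\sqrt\epsilon\leq C\sqrt n$. Since $f_0=G+Pg$, we get $f_0(w)\geq cMt-C\sqrt n$, with constants that do not depend on $\Lambda$. We fix $\Lambda$ so that $f_0(w)\geq2\sqrt n$.

\paragraph{Adding the points $w_m$.} Neither $f_0(w_m)$ nor $PK(\cdot,w_m)$ depends on $m$. Put
\[
\omega=\kappa(1)-\kappa(t^2),\qquad\zeta=\kappa(t^2)-\|PK(\cdot,w)\|^2 .
\]
The functions $(I-P)K(\cdot,w_m)$ have squared norm $\omega+\zeta$ and pairwise inner products $\zeta$. Suppose that $k\leq n$ distinct points $w_m$ are sampled. Then $\omega+k\zeta>0$ by strict positive definiteness. The interpolant is $f_0$ plus $(1-f_0(w))/(\omega+k\zeta)$ times the sum of the corresponding $k$ functions. At the unsampled point $w$ this gives
\[
\hat f(w)-1=\frac{\omega}{\omega+k\zeta}\,\big(f_0(w)-1\big).
\]
The function $\xi=\frac1M\sum_{m\text{ complete}}K(\cdot,z_m^+)$ lies in the range of $P$. Therefore
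\[
\|PK(\cdot,w)\|^2\geq2\xi(w)-\|\xi\|^2\geq2\kappa(0)-\kappa(\epsilon^2)-\kappa(1)/M\geq\kappa(0)-C/n .
\]
So $\zeta\leq C/n$, while $\omega\geq c$. The claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:height}(b)}\label{app:upper}

For a finite set $X\subset\Sph^{d-1}$ and a strictly positive definite kernel, let $Q$ be the inverse kernel matrix, and put $W(x,z)=Q(x,z)/Q(x,x)$. By \eqref{eq:loo}, $Wy$ is the vector of LOO residuals.

\begin{proposition}\label{prop:column}
Under Assumption~\ref{ass}, $\sum_{x\in X}W(x,o)^2\leq C$ for all $d$, all $X$ and all $o\in X$.
\end{proposition}

This implies the theorem. At a repeated input, the LOO prediction is an average of labels, so the residual has absolute value at most two. The other residuals are entries of $W\bar y$, where $X$ is the set of distinct inputs and $\bar y$ holds the averaged labels. The triangle inequality over the columns of $W$ gives $|W\bar y|\leq Cn$, and hence $\Lloo\leq Cn$.

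\begin{proof}[Proof of Proposition~\ref{prop:column}]
All measures in this proof are signed and finitely supported. For a positive semidefinite kernel $F$, write $\ip\mu\xi_F=\iint F\,d\mu\,d\xi$, with seminorm $\|\cdot\|_F$. We write $F\preceq F'$ if $F'-F$ is positive semidefinite. Products of kernels are pointwise. By Schur's product theorem, multiplication by a positive semidefinite kernel preserves $\preceq$.

Let $\mu_z=\sum_xQ(x,z)\delta_x$, and let $\psi_z$ be the interpolant with these coefficients. It equals one at $z$ and zero on the rest of $X$, and its squared norm is $Q(z,z)$. By \eqref{eq:loo}, for $x\neq z$,
\begin{equation}\label{eq:cardinal}
W^X(x,z)=-\psi_z^{X\setminus\{x\}}(x),
\end{equation}
where the superscripts indicate the point set.

\paragraph{Step 1: a reference kernel.} Let $\ell(v)=e^{-16\sqrt{1-v}}$ and $h=2\ell-\ell^2$. The identity $e^{-a\sqrt w}=\frac a{2\sqrt\pi}\int_0^\infty\tau^{-3/2}e^{-a^2/(4\tau)}e^{-\tau w}d\tau$ gives
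\[
h(v)=\frac{16}{\sqrt\pi}\int_0^\infty\tau^{-3/2}\big(e^{-64/\tau}-e^{-256/\tau}\big)e^{-\tau(1-v)}d\tau .
\]
So all Taylor coefficients $h_m$ are positive. With $r=16\sqrt{1-v}$ we have $h=1-r^2+r^3+O(r^4)$. The statement after \eqref{eq:darboux} then gives $h_m\asymp(m+1)^{-5/2}$.

Writing $u=\ip xz$, define
\[
S=\alpha+\beta u,\qquad J=\ell(u^2),\qquad H=h(u^2),\qquad R=SJ=\sum_kr_ku^k,
\]
where $\alpha=\frac{a_++a_-}{2a_+}$ and $\beta=1-\alpha$ are positive. The coefficients of $R$ and $SH$ are of order $(k+1)^{-3/2}$ and $(k+1)^{-5/2}$. Rescaling $\kappa$ does not change $W$. By \eqref{eq:darboux} we may therefore assume that $|\kappa_k-r_k|\leq C(k+1)^{-2}$. In Steps 2--4, the objects $Q,W,\mu_z,\psi_z$ and all function norms refer to $R$.

\paragraph{Step 2: conditioning on $\pm o$.} Put $t(x)=\ip xo$, $x^\perp=x-t(x)o$ and $j=\ell(t^2)$. Then $j=J(\cdot,o)$ and $j(\pm o)=1$. Expanding $u=t(x)t(z)+\ip{x^\perp}{z^\perp}$ binomially shows that $\|\xi\|^2_{u^{2m+1}}\geq(2m+1)|\xi(t^{2m}x^\perp)|^2$ for every measure $\xi$. The coefficients of $\ell$ satisfy
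\[
\sum_m\frac{\ell_m}{2m+1}=\int_0^1\ell(\tau^2)\,d\tau\leq\int_0^1e^{-16(1-\tau)}d\tau\leq\frac1{16},
\]
and $h\leq2\ell$ on $[0,1]$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:perp}
\beta|\xi(jx^\perp)|^2\leq\tfrac1{16}\|\xi\|_R^2,\qquad\beta|\xi(h(t^2)x^\perp)|^2\leq\tfrac18\|\xi\|_{SH}^2 .
\end{equation}
Let $\bar J=J-j(x)j(z)$, which is positive semidefinite, and let
\[
\bar R=R-\big(\alpha+\beta t(x)t(z)\big)j(x)j(z)=S\bar J+\beta j(x)j(z)\ip{x^\perp}{z^\perp}.
\]
The kernel $\bar R$ vanishes when an argument is $\pm o$, and $R-\bar R$ is a bilinear form in the functions $R(\cdot,\pm o)=(\alpha\pm\beta t)j$. So $\bar R$ is the Schur complement of $R$ at $\{o,-o\}$. In particular, $\|\xi\|_{\bar R}$ is the minimum of $\|\xi+\xi_0\|_R$ over measures $\xi_0$ on $\{o,-o\}$. This gives the following rule.
\begin{quote}
($*$) If $0\preceq F\preceq aR$ and $F$ vanishes when an argument is $\pm o$, then $F\preceq a\bar R$.
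\end{quote}
By \eqref{eq:perp} and ($*$), $\bar R\preceq S\bar J+\bar R/16$, so $\bar R\preceq2S\bar J$. Comparing coefficients gives $SR\preceq CR$. As $\bar R\preceq R$, rule ($*$) yields $S\bar R\preceq C\bar R$. Together,
\begin{equation}\label{eq:square}
\bar R^2\preceq2S\bar R\bar J\preceq C\bar R\bar J\preceq CS\bar J^2 .
\end{equation}

\paragraph{Step 3: sets that contain $-o$.} Let $\mu=\mu_o$ and $w=1-j$. Direct expansion gives
\[
\bar J^2+H+2w(x)w(z)J=2\big(w(x)+w(z)\big)J+j(x)^2j(z)^2 .
\]
Multiply by $S$ and integrate against $\mu\otimes\mu$. The first term on the right contributes $4\mu(w\psi_o)$, which is zero because $w\psi_o$ vanishes on $X$. With $V=\|\mu\|_{SH}$ and $T=\|w\mu\|_R$ we obtain
\begin{equation}\label{eq:identity}
\|\mu\|^2_{S\bar J^2}+V^2+2T^2=p(j\mu)^2+\beta|\mu(j^2x^\perp)|^2 .
\end{equation}
Here $p$ is the seminorm given by $p(\xi)^2=\alpha\,\xi(j)^2+\beta\,\xi(tj)^2=\|\xi\|_R^2-\|\xi\|_{\bar R}^2$.

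We have $\alpha\mu(j)\pm\beta\mu(tj)=\psi_o(\pm o)$, with $\psi_o(o)=1$ and $\psi_o(-o)=0$. Hence $p(\mu)^2=1/(4\alpha\beta)$. Moreover,
\[
p(j\mu)^2\leq(p(\mu)+T)^2\leq3p(\mu)^2+\tfrac32T^2 .
\]
Since $j^2=h(t^2)-2jw$, the last term of \eqref{eq:identity} is at most $(V/\sqrt8+T/2)^2\leq V^2/4+T^2/2$ by \eqref{eq:perp}. The terms in $T^2$ cancel, and \eqref{eq:square} gives
\begin{equation}\label{eq:energy}
\|\mu_o\|_{\bar R^2}+\|\mu_o\|_{SH}\leq C .
\end{equation}
On $X\setminus\{o,-o\}$, the inverse of the matrix of $\bar R$ is the corresponding block of $Q$. Lemma~\ref{lem:hadamard} therefore shows that $\sum_{x\neq\pm o}W(x,o)^2\leq C$.

It remains to bound $W(-o,o)$. Let $f=(1-t)/2$ and $g=f-\psi_{-o}$. Then $g(\pm o)=0$. Also $\|g\|^2\leq CQ(-o,-o)$, because $\|f\|\leq C$ and $Q(-o,-o)\geq1/R(o,o)=1$. By ($*$), $g(x)g(z)\preceq\|g\|^2\bar R$. Squaring this relation gives $|\mu(g^2)|\leq\|g\|^2\|\mu\|_{\bar R^2}$.

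Next, $|\mu(f^2)|\leq C\|\mu\|_{SH}$, since $f^2$ is a fixed polynomial in $t$. On $X$, the function $f^2-g^2$ is the indicator of $-o$. Hence $|Q(-o,o)|=|\mu(f^2-g^2)|\leq CQ(-o,-o)$. This proves the column bound for $R$ when $-o\in X$.

\paragraph{Step 4: general sets.} Suppose that $-o\notin X$, and mark the objects of $X'=X\cup\{-o\}$ with a prime. Step 3 applies to $X'$ with either of the points $o$ and $-o$, and the kernel $\bar R$ is the same for both. Block inversion gives, for $x\in X$,
\[
\mu_o=\mu_o'-W'(-o,o)\,\mu_{-o}',\qquad Q(x,x)=Q'(x,x)\big(1-W'(x,-o)W'(-o,x)\big).
\]
The first identity shows that \eqref{eq:energy} also holds for $X$.

By \eqref{eq:cardinal} and Step 3, $\psi_o$ is bounded by $C$ on the whole sphere for every set that contains $\pm o$. The first identity extends this to every set that contains $o$. Using \eqref{eq:cardinal} again, all entries of $W$ are bounded by $C$, for every point set.

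Now let $x\in X\setminus\{o\}$. If $Q(x,x)<Q'(x,x)/2$, then $|W'(x,-o)|\geq c$ by the second identity. Step 3 allows at most $C$ such points, and each contributes at most $C$ to $\sum_xW(x,o)^2$. By Lemma~\ref{lem:hadamard}, the remaining points contribute at most
\[
4\sum_{x\neq o}\frac{\mu_o(\{x\})^2}{Q'(x,x)^2}\leq4\|\mu_o\|^2_{\bar R^2}\leq C .
\]
So the column bound holds for $R$ on every set.

\paragraph{Step 5: back to $K$.} Let $Q^K$ and $\mu_o^K$ refer to $K$, and put $\xi=\mu_o-\mu_o^K$. Both $\ip{\xi}{\mu_o^K}_K$ and $\ip\xi{\mu_o}_R$ equal $\xi(\{o\})$. Hence
\[
\|\xi\|_K^2=\sum_k(\kappa_k-r_k)\ip{\xi}{\mu_o}_{u^k}
\leq\|\xi\|_K\Big(\sum_k\frac{(\kappa_k-r_k)^2}{\kappa_k}\|\mu_o\|^2_{u^k}\Big)^{1/2}
\leq C\|\xi\|_K\|\mu_o\|_{SH},
\]
and $\|\xi\|_K\leq C$ by \eqref{eq:energy}.

Since $\kappa_k\asymp(k+1)^{-3/2}$, comparing coefficients gives $K^2\preceq CK$ and $K\preceq CR$. The first relation and Lemma~\ref{lem:hadamard} yield $\sum_x\xi(\{x\})^2/Q^K(x,x)^2\leq C$. The second yields $Q^K(x,x)\geq cQ(x,x)$, so $\sum_x\mu_o(\{x\})^2/Q^K(x,x)^2\leq C$ by the column bound for $R$. As $\mu_o^K=\mu_o-\xi$, the proposition follows.
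\end{proof}

\section{Additional Lemmas}

The first two lemmas use the notation of Appendix~\ref{app:fixed}.

\begin{lemma}\label{lem:bump}
Let $0<r\leq1$. Let $g:\R^{d-1}\to\R$ be smooth, with support contained both in $B$ and in a union of $N$ cubes of side $2r$. Suppose that its derivatives of order $j$ are bounded by $ar^{-j}$ for $0\leq j\leq d+1$. Then there is $f\in\cH$ with $f\circ\Pi=g$ on $B$ and $\|f\|\leq Ca\sqrt{N/r}$.
\end{lemma}

\begin{proof}
The reproducing kernel Hilbert space of $e^{-|x-z|}$ on $\R^d$ is the Sobolev space $H^{(d+1)/2}(\R^d)$, with an equivalent norm \citep[Chapter 10]{wendland}. On the sphere this kernel equals $e^{-\sqrt2\sqrt{1-u}}$, whose coefficients are at most $C\kappa_k$ by Lemma~\ref{lem:ntk}. So $CK$ minus this kernel is positive semidefinite on the sphere. By the restriction and inclusion theorems of \citet{aronszajn}, every $F\in H^{(d+1)/2}(\R^d)$ restricts to an element of $\cH$ of norm at most $C\|F\|_{H^{(d+1)/2}}$.

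Take $F(p,\tau)=g(p)\,\chi\big((\tau-\sqrt{1-|p|^2})/r\big)$ for $p\in B$, and $F=0$ otherwise. Its support has volume at most $CNr^d$, and its derivatives of order $j\leq d+1$ are at most $Car^{-j}$. Hence
\[
\|F\|^2_{H^{(d+1)/2}}\leq C\|F\|_{L^2}\|F\|_{H^{d+1}}\leq Ca^2N/r .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:trace}
Let $t:\cC\to[-\frac1{10},\frac1{10}]$ be continuous and let $0<|\tau|\leq\frac1{10}$. For every $f\in\cH$,
\[
\int\Big(\frac{f(\Pi(t(v)+\tau,\frac14,v))-f(\Pi(t(v),\frac14,v))}{\tau}\Big)^2d\nu(v)\leq C\|f\|^2,
\]
where $C$ does not depend on $t$ or $\tau$.
\end{lemma}

\begin{proof}
The quotient equals $\ip f{\Phi_v}$, where $\Phi_v\in\cH$ is the same quotient of kernel functions. Let $x=\Pi(t_1,\frac14,v)$ and $x'=\Pi(t_2,\frac14,v')$ with $v\neq v'$, and put $u=\ip x{x'}=1-|x-x'|^2/2$. Since $\partial_{t_1}x\perp x$, we have $|\partial_{t_1}u|\leq C|x-x'|$, and likewise for $t_2$. By \eqref{eq:kappa},
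\[
|\partial_{t_1}\partial_{t_2}\kappa(u)|\leq C\kappa''(u)|x-x'|^2+C\kappa'(u)\leq\frac C{|x-x'|}\leq\frac C{|v-v'|}.
\]
The inner product $\ip{\Phi_v}{\Phi_{v'}}$ is an average of such derivatives, so it obeys the same bound. The diagonal is $\nu\otimes\nu$-null. For $g\in L^2(\nu)$, fact (F2) therefore gives
\[
\Big\|\int g(v)\Phi_v\,d\nu(v)\Big\|^2\leq C\iint\frac{g(v)^2+g(v')^2}{|v-v'|}\,d\nu(v)\,d\nu(v')\leq C\int g^2d\nu .
\]
The lemma follows by duality.
\end{proof}

\begin{lemma}\label{lem:hadamard}
For every positive definite matrix $A$ and every vector $a$,
\[
\sum_{i,j}a_ia_jA_{ij}^2\geq\sum_i\frac{a_i^2}{\big((A^{-1})_{ii}\big)^2}.
\]
\end{lemma}

\begin{proof}
After a diagonal rescaling of $A$ and $a$, we may assume that $A^{-1}$ has unit diagonal. Let $\omega_k$ be the eigenvalues of $A$. Let $b_{kl}$ be the entries of $\operatorname{diag}(a)$ in an orthonormal eigenbasis of $A$. The left side equals $\sum_{k,l}\omega_k\omega_lb_{kl}^2$.

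The inequality of arithmetic and geometric means gives $\omega_k\omega_l\geq3-\omega_k^{-1}-\omega_l^{-1}$. We have $\sum_{k,l}b_{kl}^2=|a|^2$ and $\sum_{k,l}\omega_k^{-1}b_{kl}^2=\operatorname{tr}(A^{-1}\operatorname{diag}(a)^2)=|a|^2$. So the left side is at least $3|a|^2-2|a|^2=|a|^2$.
\end{proof}

\end{document}
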